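\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\C}{{\mathbb{C}}}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\E}{{\mathbb{E}}}
\DeclareMathOperator{\tr}{tr}

\title{Maximum density, marginals of small codimension and partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Apply a real or complex orthogonal projection of codimension $m$ to $n$ independent random vectors in $\R^d$ with densities bounded by $K_1,\ldots,K_n$. We find the exact largest value of the maximum density of the image, provided that each weight $K_i^{-2/d}$ is at most a fraction $10^{-4}/(md)$ of the total weight. It is attained by uniform distributions on balls and a partition of the vectors into $m$ blocks. For equal bounds and real coefficients we show that the value of $n/m$ from which this answer holds for all $m$ is $d/(2\log d+O(1))$ as $d\to\infty$. The main tool is a stability estimate, with a constant independent of $n$ and $m$, for the geometric Brascamp--Lieb inequality for sets and scalar coefficients.
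\end{abstract}

Throughout, $\mu$ is Lebesgue measure on whichever Euclidean space is under discussion, and $M(X)$ is the $L_\infty$ norm of the density of a random vector $X$, taken to be infinite when there is no density. Scalars come from a field $\F$, which is $\R$ or $\C$. In the complex case $d$ is even and $\R^d$ is identified with $\C^{d/2}$. A $k\times n$ matrix $A$ over $\F$ maps $(\R^d)^n$ to $(\R^d)^k$ by
$$(Ax)_j=a_{j1}x_1+\cdots+a_{jn}x_n.$$

We ask how large $M(AX)$ can be when $A$ has orthonormal rows and $X=(X_1,\ldots,X_n)$ consists of independent random vectors in $\R^d$ with bounded densities. Equivalently, we ask for the best constant $C$ in the small ball inequality $\mathbb{P}(AX\in S)\leq C\mu(S)$. We write $m=n-k$ for the dimension of the kernel of $A$.\\

For a single sum, uniform distributions on balls are the worst case. This was shown by Rogozin \cite{R} on the line and by Ju\v skevi\v cius and Lee \cite{JL} in $\R^d$. For several sums with real coefficients and $M(X_i)\leq K$, Rudelson and Vershynin \cite{RV} obtained the bound $(CK)^k$ when $d=1$. Livshyts, Paouris and Pivovarov \cite{LPP} for $d=1$, and Madiman, Melbourne and Xu \cite{MMX} for all $d$, built on work of Ball \cite{Ball} and Brzezinski \cite{Brz} to prove that
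$$M(AX)\leq K^k\min\left\{(n/m)^m,\ \max(2,\gamma_d)^k\right\}^{d/2},\qquad \gamma_d=\frac{1+d/2}{\Gamma(1+d/2)^{2/d}}.$$
The first of these two bounds is attained when $m$ divides $n$. It is also shown in \cite{MMX} that balls are extremal for each real $A$, so the difficulty is to find the worst matrix. For $d=1$ this is the problem of the largest $m$-dimensional section of the unit cube. After partial results in \cite{Ball,IT} it was recently solved by Ky \cite{Ky}: if $n=qm+r$ with $0\leq r<m$, the largest section has volume $(q^{m-r}(q+1)^r)^{1/2}$. For $d\geq 2$ we know of no exact result with $n>2m$ and $m\nmid n$. For complex coefficients we do not even know of a reduction to balls.\\

We solve the problem in every dimension and over both fields when $m$ is small enough, and we allow the bounds on the densities to differ. Unlike on the line, in high dimensions a restriction on $m$ is necessary. Put
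$$\kappa=\frac1{50}\quad\text{if }\F=\C,\qquad \kappa=\max\left\{\frac1{50},\ \frac12\log d-15\right\}\quad\text{if }\F=\R.$$
Given positive weights $w_1,\ldots,w_n$, let $w(I)=\sum_{i\in I}w_i$ and
$$\Phi=\max\, w(I_1)\cdots w(I_m),$$
where the maximum is over the partitions of $\{1,\ldots,n\}$ into $m$ blocks.

\begin{theorem}\label{main}
Let $X_1,\ldots,X_n$ be independent random vectors in $\R^d$ with $M(X_i)\leq K_i<\infty$, let $w_i=K_i^{-2/d}$ and let $1\leq m<n$. Assume that
\begin{itemize}
\item[(a)] $\displaystyle \max_i w_i\leq \frac{\kappa}{200d}\cdot\frac{w_1+\cdots+w_n}{m}$, or
\item[(b)] $K_1=\cdots=K_n$ and $\displaystyle \lfloor n/m\rfloor>5+\frac{d}{4\kappa}$.
\end{itemize}
Then every $(n-m)\times n$ matrix $A$ over $\F$ with orthonormal rows satisfies
\begin{equation}\label{main-ineq}
M(AX)\leq K_1\cdots K_n\,\Phi^{d/2}.
\end{equation}
Equality holds for some such $X$ if and only if there is a partition attaining $\Phi$ such that $\ker A$ is spanned by $m$ vectors, the $a$-th of which has coordinates of modulus $\sqrt{w_i}$ for $i\in I_a$ and zeros elsewhere. In that case it holds for uniform distributions on balls of volumes $1/K_i$.
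\end{theorem}

If all the $K_i$ equal $K$ and $n=qm+r$ with $0\leq r<m$, then \eqref{main-ineq} reads
\begin{equation}\label{equal}
M(AX)\leq K^{n-m}\left(q^{m-r}(q+1)^r\right)^{d/2},
\end{equation}
and over either field this is valid for $q\geq 13d+5$. Over $\R$ the range given by (b) is asymptotically the true one.

\begin{corollary}\label{threshold}
Let $\F=\R$, and let $q(d)$ be the least positive integer such that \eqref{equal} holds for all $n$, $m$, $A$ and $X$ with $\lfloor n/m\rfloor\geq q(d)$. Then
$$q(d)=\frac{d}{2\log d+O(1)}\qquad\text{as } d\to\infty.$$
\end{corollary}
\begin{proof}
The upper bound is part (b) of Theorem~\ref{main}. For the lower bound let $q=q(d)$, $m>q$ and $n=q(m+1)$, so that $r=q$. Split the coordinates into $m+1$ groups of size $q$, and let $\ker A$ consist of the vectors that are constant on each group and have sum zero. Take the $X_i$ uniform on the centered ball of volume $1$. The density of $AX$ at the origin is then $q^{md/2}$ times that of $(X_1+\cdots+X_{m+1})/\sqrt{m+1}$. By the local limit theorem the latter tends to $\gamma_d^{d/2}$ as $m\to\infty$. So \eqref{equal} forces $(1+1/q)^q\geq\gamma_d$, and Stirling's formula gives
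$$1-\frac1{2q+2}\geq q\log\left(1+\frac1q\right)\geq\log\gamma_d=1-\frac{\log d+O(1)}{d}.\qedhere$$
\end{proof}

We do not determine the best constant outside the ranges (a) and (b). In particular, for $d=1$ we recover Ky's theorem, which is not used below, only for $q\geq18$.

Rearrangement by itself gives no way of comparing two matrices. Our comparison comes from a remainder term in the geometric Brascamp--Lieb inequality of Ball \cite{Ball} and Barthe \cite{Barthe}. To state it, we regard elements of $\F^m$ as rows, so that $u\in\F^m$ maps $(\R^d)^m$ to $\R^d$ and its conjugate transpose $u^*$ is the adjoint map. Consider unit vectors $u_1,\ldots,u_n\in\F^m$ and numbers $c_i>0$ with
\begin{equation}\label{john}
\sum_i c_iu_i^*u_i=I,
\end{equation}
and define
$$p_{ij}=|u_iu_j^*|^2,\qquad b_i=\sum_j c_jp_{ij}(1-p_{ij}),\qquad B=\sum_i c_ib_i.$$
Then $\sum_i c_i=m$ and $\sum_j c_jp_{ij}=1$ for every $i$. The number $B$ vanishes exactly when any two of the $u_i$ are parallel or orthogonal.

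\begin{theorem}\label{stability}
If \eqref{john} holds, then for all Borel sets $E_1,\ldots,E_n\subset\R^d$ of finite measure the set $P=\{x\in(\R^d)^m: u_ix\in E_i\text{ for all }i\}$ satisfies
$$\mu(P)\leq e^{-\kappa B}\prod_i\mu(E_i)^{c_i}.$$
\end{theorem}

The proof of Theorem~\ref{main}(b) works with any constant for which Theorem~\ref{stability} holds. By Corollary~\ref{threshold}, the best such constant over $\R$ is therefore $\frac12\log d+O(1)$.

We follow Barthe's proof by mass transport. B\"or\"oczky and Hug \cite{BH} and B\"or\"oczky, Fodor and Hug \cite{BFH} derived stability estimates for $d=1$ by strengthening the determinant inequality in that proof, with constants that depend on $m$. We remove this dependence by combining a different strengthening with Talagrand's inequality. Three known results are needed.

\begin{itemize}
\item[(i)] (Rogers \cite{Rogers}, Brascamp, Lieb and Luttinger \cite{BLL}.) If $\F=\R$, then $\mu(P)$ does not decrease when each $E_i$ is replaced by the centered ball of the same volume.
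\item[(ii)] (Brenier \cite{Brenier}, Caffarelli \cite{Caf}; see \cite{CF} for unbounded domains.) A smooth, everywhere positive probability density on $\R^d$ is pushed forward to the standard Gaussian measure by a $C^1$ diffeomorphism whose derivative is symmetric and positive definite.
\item[(iii)] (Talagrand \cite{Tal}.) If a random vector $Z$ has density $g$ with respect to the standard Gaussian measure, then it can be coupled with a standard Gaussian vector $\xi$ so that $\frac12\E|Z-\xi|^2\leq\E\log g(Z)$.
\end{itemize}

We begin with the determinant inequality, which without its last term is due to Ball. Write
$$\omega(s)=e^{-|s|}-1+|s|\geq0.$$

\begin{lemma}\label{det}
Let $y_1,\ldots,y_N$ be vectors in a real Euclidean space with $\sum_\alpha y_\alpha\otimes y_\alpha=I$. Then for all real $s_1,\ldots,s_N$,
$$\log\det\sum_\alpha e^{s_\alpha}y_\alpha\otimes y_\alpha\geq\sum_\alpha|y_\alpha|^2s_\alpha+\frac12\sum_{\alpha,\beta}\langle y_\alpha,y_\beta\rangle^2\omega(s_\alpha-s_\beta).$$
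\end{lemma}
\begin{proof}
Replace each $s_\alpha$ by $\min(s_\alpha,t)$. Both sides become continuous functions of $t$, and they agree for $t\leq\min_\alpha s_\alpha$. It suffices to compare their derivatives at points $t$ different from all the $s_\alpha$. The left side has derivative $\sum_{s_\alpha>t}\langle Q^{-1}y_\alpha,y_\alpha\rangle$, where
$$Q=I-\sum_{s_\beta<t}(1-e^{s_\beta-t})\,y_\beta\otimes y_\beta$$
is positive definite. Since $Q^{-1}\geq 2I-Q$, this derivative is at least
$$\sum_{s_\alpha>t}\Big(|y_\alpha|^2+\sum_{s_\beta<t}\langle y_\alpha,y_\beta\rangle^2(1-e^{s_\beta-t})\Big),$$
which is the derivative of the right side.
\end{proof}

Next we bound the deficit in the Brascamp--Lieb inequality from below by a sum over pairs. Suppose that the $E_i$ are bounded and $\mu(P)>0$. For each $i$ let $T_i$ be a $C^1$ map from an open convex set containing $E_i$ to $\R^d$, with symmetric positive definite derivative, such that for some constant $V_i>0$
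\begin{equation}\label{jacobian}
\det DT_i=V_i^{-1}(2\pi)^{d/2}e^{|T_i|^2/2}\quad\text{on }E_i.
\end{equation}
Let $Y$ be uniformly distributed on $P$ and put $G_i=T_i(u_iY)$. Let $\theta_{i1},\ldots,\theta_{id}$ be an orthonormal basis of eigenvectors of $DT_i(u_iY)$, with eigenvalues $e^{s_{i1}},\ldots,e^{s_{id}}$. The scalar $u_iu_j^*$ acts on $\R^d$ as $\sqrt{p_{ij}}\,O_{ij}$, where $O_{ij}$ is multiplication by a scalar of modulus one. Define
$$W_{ij}=\frac12\sum_{a,b=1}^d\langle\theta_{ia},O_{ij}\theta_{jb}\rangle^2\,\omega(s_{ia}-s_{jb}),\qquad \delta=\sum_ic_i\log V_i-\log\mu(P).$$

\begin{lemma}\label{transport}
The $G_i$ are square integrable, and $Y$ can be coupled with a standard Gaussian vector $\xi$ in $(\R^d)^m$ so that, with $\xi_i=u_i\xi$,
$$\delta\geq\E\Big[\sum_{i,j}c_ic_jp_{ij}W_{ij}+\frac12\sum_ic_i|G_i-\xi_i|^2\Big].$$
\end{lemma}
\begin{proof}
A map with positive definite derivative on a convex set is injective. So \eqref{jacobian} and a change of variables give $\int_{E_i}|T_i|^2\,d\mu\leq V_id$. As $P$ is bounded, $u_iY$ has a bounded density, and hence $\E|G_i|^2<\infty$.

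The map $S(x)=\sum_ic_iu_i^*T_i(u_ix)$ is injective for the same reason. Its derivative at $Y$ is $\sum_{i,a}e^{s_{ia}}y_{ia}\otimes y_{ia}$, where $y_{ia}=\sqrt{c_i}\,u_i^*\theta_{ia}$. By \eqref{john} these vectors satisfy the hypothesis of Lemma~\ref{det}, which together with \eqref{jacobian} gives
$$\log\det DS(Y)\geq\frac{md}2\log2\pi+\sum_ic_i\Big(\frac{|G_i|^2}2-\log V_i\Big)+\sum_{i,j}c_ic_jp_{ij}W_{ij}.$$
The Lebesgue density of $Z=S(Y)$, evaluated at $Z$, is $(\mu(P)\det DS(Y))^{-1}$. Its density $g$ with respect to the Gaussian measure therefore satisfies
$$\log g(Z)\leq\delta-\sum_{i,j}c_ic_jp_{ij}W_{ij}-\frac12\Big(\sum_ic_i|G_i|^2-|Z|^2\Big).$$
Take $\xi$ from (iii). Since $\langle Z,\xi\rangle=\sum_ic_i\langle G_i,\xi_i\rangle$ and $|\xi|^2=\sum_ic_i|\xi_i|^2$, we have
$$|Z-\xi|^2+\sum_ic_i|G_i|^2-|Z|^2=\sum_ic_i|G_i-\xi_i|^2,$$
and the lemma follows on taking expectations.
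\end{proof}

We use Lemma~\ref{transport} twice. The first argument relies only on \eqref{jacobian}, which has the same form for all sets, and so it needs no rearrangement. The second uses the fact that for a ball one eigenvalue of $DT_i$ is typically about $\sqrt d$ times the others.

\begin{proof}[Proof of Theorem~\ref{stability}]
We may assume that $\mu(P)>0$. When a pair $i,j$ is fixed we write $\nu=1-p_{ij}$. In distribution we then have
\begin{equation}\label{pair}
\xi_j=\rho\,\xi_i+\sqrt\nu\,\zeta,\qquad|\rho|^2=p_{ij},
\end{equation}
where $\xi_i$ and $\zeta$ are independent standard Gaussian vectors in $\R^d$.

\emph{The constant $1/50$.} Replacing $E_i$ by $u_iP_0$ for compact sets $P_0\subset P$, we may assume that the $E_i$ are compact. Choose a smooth positive function equal to $1$ on $E_i$ whose integral $V_i$ is as close as we like to $\mu(E_i)$. After normalizing it, (ii) provides a map $T_i$ satisfying \eqref{jacobian}. It is enough to show that $\delta\geq B/50$.

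Put $a=1/d$, $R_i=|\xi_i|^2/2$ and
$$t_{ij}=\frac14\left(e^{-aR_j}-e^{-aR_i}\right),\qquad z_i=\sum_jc_jp_{ij}t_{ij}.$$
For $|t|\leq1/4$ we have
$$\sup_s\,(ts-\omega(s))=\int_0^{|t|}\log\frac1{1-y}\,dy\leq\frac23t^2.$$
The squared inner products in the definition of $W_{ij}$ form a doubly stochastic matrix. Thus, by \eqref{jacobian},
$$W_{ij}\geq\frac{t_{ij}}2\left(\frac{|G_i|^2-|G_j|^2}2+\log\frac{V_j}{V_i}\right)-\frac d3t_{ij}^2.$$
As $t_{ji}=-t_{ij}$ and $\E t_{ij}=0$, Lemma~\ref{transport} gives
$$\delta\geq\frac12\sum_ic_i\E\left[z_i|G_i|^2+|G_i-\xi_i|^2\right]-\frac d3\sum_{i,j}c_ic_jp_{ij}\E t_{ij}^2.$$
Since $|z_i|\leq1/4$, minimizing over $G_i$ shows that
$$\frac12\left(z_i|G_i|^2+|G_i-\xi_i|^2\right)\geq\frac{z_i}{1+z_i}R_i\geq\Big(z_i-\frac43z_i^2\Big)R_i.$$
Also $z_i^2\leq\sum_jc_jp_{ij}t_{ij}^2$ by convexity. Therefore
\begin{equation}\label{gaussian}
\delta\geq\sum_{i,j}c_ic_jp_{ij}\,\E\Big[R_it_{ij}-\frac43R_it_{ij}^2-\frac d3t_{ij}^2\Big].
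\end{equation}
Only Gaussian integrals remain. By \eqref{pair}, for $s,t\geq0$,
\begin{align*}
\E\, e^{-sR_i-tR_j}&=(1+s+t+st\nu)^{-d/2},\\
\E\, R_ie^{-sR_i-tR_j}&=\tfrac d2(1+t\nu)(1+s+t+st\nu)^{-d/2-1}.
\end{align*}
Let $\alpha=(1+a)^{-d/2-1}$ and $\beta=(1+2a)^{-d/2-1}$. These formulas and the mean value theorem yield
\begin{align*}
4\,\E R_it_{ij}&=\alpha\nu/2,\\
16\,\E t_{ij}^2&=2(1+2a)^{-d/2}-2(1+2a+a^2\nu)^{-d/2}\leq a\beta\nu,\\
16\,\E R_it_{ij}^2&=d(1+a\nu)\left(\beta-(1+2a+a^2\nu)^{-d/2-1}\right)\leq(1+a)\beta\nu/2.
\end{align*}
So the expectation in \eqref{gaussian} is at least $\nu(6\alpha-(3+2a)\beta)/48$. Now $\beta/\alpha=(1-\frac1{d+2})^{(d+2)/2}\leq e^{-1/2}$. Moreover $\alpha=2^{-3/2}$ for $d=1$, and $\alpha\geq e^{-1}>2^{-3/2}$ for $d\geq2$. Since $2^{-3/2}(6-5e^{-1/2})/48>1/50$, we get $\delta\geq B/50$.

\emph{The constant $\frac12\log d-15$.} Let $\F=\R$ and $\Lambda=\frac12\log d>15$. By (i) we may take each $E_i$ to be a centered open ball. Let $F$ be the distribution function of $|\xi_i|$. For a ball of radius $r_i$ define
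$$T_i(y)=g(|y|)\frac{y}{|y|},\qquad\text{where }F(g(r))=(r/r_i)^d.$$
This map is smooth on the ball and satisfies \eqref{jacobian} with $V_i=\mu(E_i)$. At $|y|=r$ its derivative has the eigenvalue $g'(r)$ in the direction of $T_i(y)$, and the eigenvalue $g(r)/r$ on the orthogonal complement. With $g=g(r)$, the ratio of the two is
$$\frac{d\,F(g)}{gF'(g)}=d\int_0^\infty\exp\Big(-sd+\frac{g^2}2(1-e^{-2s})\Big)\,ds,$$
which increases with $g$. If $g=\sqrt d-h$ with $h\geq0$, the exponent is at least $-2hs\sqrt d-s^2d$, and this is at least $-2$ for $s\leq((1+h)\sqrt d)^{-1}$. The ratio is then at least $e^{-2}\sqrt d/(1+h)$. So its logarithm $\ell_i$ at the point $u_iY$ satisfies
$$\ell_i\geq\Lambda-2-h_i-\varepsilon_i,\qquad\text{where } h_i=\big||\xi_i|-\sqrt d\,\big|,\quad\varepsilon_i=|G_i-\xi_i|.$$

Fix $i,j$, and put $H=(h_i+h_j)/2$ and $\varepsilon=\varepsilon_i+\varepsilon_j$. We have
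$$\frac12\sum_ic_i\varepsilon_i^2=\frac14\sum_{i,j}c_ic_jp_{ij}(\varepsilon_i^2+\varepsilon_j^2),$$
so by Lemma~\ref{transport} it suffices to prove that
\begin{equation}\label{goal}
\E\left[W_{ij}+\varepsilon^2/8\right]\geq(\Lambda-15)\nu.
\end{equation}
Let $\sigma$ be the sine of the angle between $G_i$ and $G_j$, and $\sigma_0$ that of the angle between $\xi_i$ and $\xi_j$. In $W_{ij}$ keep only the terms in which exactly one of the two eigenvectors is radial. If $s$ is the difference of the logarithms of the two non-radial eigenvalues, we obtain
$$W_{ij}\geq\frac{\sigma^2}2\big(\omega(\ell_i+s)+\omega(\ell_j-s)\big)\geq\sigma^2\Big(\Lambda-3-H-\frac\varepsilon2\Big)_+,$$
because $\omega(y)\geq(y-1)_+$. We claim that
\begin{equation}\label{pointwise}
W_{ij}+\varepsilon^2/8\geq\sigma_0^2\,(\Lambda-11-H)_+.
\end{equation}
We may assume that $H<\Lambda-11$. Then $h_i,h_j<\log d-22<\sqrt d/2$, so $|\xi_i|,|\xi_j|\geq\sqrt d/2$. The sine of the angle is a metric on lines, and the sine of the angle between $G_i$ and $\xi_i$ is at most $\varepsilon_i/|\xi_i|$. Hence $\sigma_1=\min(\sigma,\sigma_0)$ is at least $\sigma_0-2\varepsilon/\sqrt d$, and $\sigma_1^2\geq\sigma_0^2-4\sigma_0\varepsilon/\sqrt d$. Using $\Lambda/\sqrt d\leq1/e$, we find
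$$W_{ij}\geq\Lambda\sigma_1^2-(3+H)\sigma_0^2-\frac{\sigma_0\varepsilon}2\geq\sigma_0^2(\Lambda-3-H)-2\sigma_0\varepsilon.$$
As $\varepsilon^2/8-2\sigma_0\varepsilon\geq-8\sigma_0^2$, this proves \eqref{pointwise}.

By \eqref{pair}, $\sigma_0^2=\nu\chi/|\xi_j|^2$, where $\chi$ is the squared length of the component of $\zeta$ orthogonal to $\xi_i$. Since $d/|\xi_j|^2\geq1-2h_j/\sqrt d$ and $2\Lambda/\sqrt d\leq1$, the right side of \eqref{pointwise} is at least
$$\frac{\nu\chi}{d}\,(\Lambda-11-H-h_j).$$
Finally $\E\chi=d-1$, $\E\chi^2=d^2-1$ and $\E h_i^2\leq\E(|\xi_i|^2-d)^2/d=2$. By the Cauchy--Schwarz inequality the last expression has mean at least $\nu\big((1-1/d)(\Lambda-11)-2\sqrt2\big)$, which gives \eqref{goal}.
\end{proof}

To pass from Theorem~\ref{stability} to partitions we first show that $B$ controls the distance from the $u_i$ to an orthonormal basis.

\begin{lemma}\label{basis}
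If \eqref{john} holds, then $\F^m$ has an orthonormal basis $e_1,\ldots,e_m$ with
$$\sum_ic_i\Big(1-\max_a|u_ie_a^*|^2\Big)\leq30B.$$
\end{lemma}
\begin{proof}
The angle $\arccos\sqrt{p_{ij}}$ between $i$ and $j$ satisfies the triangle inequality. We divide the indices into classes greedily. Among the unused indices choose one, $i$, with $b_i$ least, and call it a center. Form a class from all unused indices at angle at most $\pi/6$ from $i$, and repeat. Writing $j\sim l$ for indices in the same class, let
$$Q=\sum_{j\sim l}c_jc_l(1-p_{jl})+\sum_{j\not\sim l}c_jc_lp_{jl},$$
where the sums are over ordered pairs. If $j\sim l$ then $p_{jl}\geq1/4$. So the first sum, together with the terms of the second having $p_{jl}\leq3/4$, is at most $4B$. Consider one of the remaining pairs, and say that the class of $j$, with center $i$, was formed before that of $l$. The angle between $i$ and $l$ then lies between $\pi/6$ and $\pi/3$, so $p_{il}(1-p_{il})\geq3/16$. For given $j$ the sum of $c_l$ over such $l$ is thus at most $16b_i/3\leq16b_j/3$. Altogether $Q\leq4B+32B/3\leq15B$.

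For a class $J$ let $\lambda_J\in[0,1]$ be the largest eigenvalue of $N_J=\sum_{j\in J}c_ju_j^*u_j$. Then
$$\lambda_J^2\geq\left(\frac{\tr N_J^2}{\tr N_J}\right)^2\geq2\tr N_J^2-(\tr N_J)^2=\sum_{j,l\in J}c_jc_l(2p_{jl}-1),$$
and so $\sum_J\lambda_J^2\geq m-Q$. Number the classes so that $\lambda_1\geq\lambda_2\geq\cdots$, adding empty ones if there are fewer than $m$. Since $\lambda_J\leq 1$ and $\sum_J\lambda_J\leq m$, we have
$$\lambda_1+\cdots+\lambda_m\geq\sum_J\lambda_J^2\geq m-Q.$$
For $a\leq m$ choose $f_a\in\F^m$ with $|f_a|^2=\lambda_a$ and $f_a^*f_a\leq N_a$. The matrix with rows $f_a$ is a contraction by \eqref{john}, so the sum of its singular values is at least the sum of their squares. Its polar decomposition therefore gives an orthonormal basis with $\sum_a\operatorname{Re}f_ae_a^*\geq m-Q$. Hence
$$\sum_ic_i\max_a|u_ie_a^*|^2\geq\sum_{a=1}^me_aN_ae_a^*\geq\sum_{a=1}^m|f_ae_a^*|^2\geq\sum_{a=1}^m(2\operatorname{Re}f_ae_a^*-1)\geq m-2Q,$$
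as required.
\end{proof}

For $d=1$ this gives a dimension-free stability form of Ball's theorem \cite{Ball} that the cube has the largest volume ratio among symmetric convex bodies.

\begin{corollary}
Let $C\subset\R^m$ be an origin-symmetric convex body whose inscribed ellipsoid of largest volume is the unit ball, and let $u_i$ be contact points satisfying \eqref{john}. If $\mu(C)\geq2^me^{-\varepsilon m}$, then some orthonormal basis satisfies
$$\frac1m\sum_ic_i\Big(1-\max_a\langle u_i,e_a\rangle^2\Big)\leq1500\,\varepsilon.$$
\end{corollary}
\begin{proof}
The body lies in each slab $\{x:|\langle u_i,x\rangle|\leq1\}$, so $B\leq50\varepsilon m$ by Theorem~\ref{stability}. Now apply Lemma~\ref{basis}.
\end{proof}

The last lemma bounds the amount by which the Brascamp--Lieb estimate can exceed the value of the best partition.

\begin{lemma}\label{rounding}
Assume \eqref{john}, let $w_1,\ldots,w_n>0$, and suppose that the numbers $\tau_i=w_i/c_i$ satisfy
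\begin{equation}\label{exchange}
\tau_j-\tau_i\leq w_j(1-p_{ij})\quad\text{for all }i,j.
\end{equation}
Put $\eta=m\max_iw_i/\sum_iw_i$ and $\Delta=\sum_ic_i\log\tau_i-\log\Phi$.
\begin{itemize}
\item[(a)] If $\eta\leq1/10$, then $\Delta\leq360\eta B$.
\item[(b)] If all $w_i=1$ and $q=\lfloor n/m\rfloor>5$, then $\Delta\leq B/(2(q-5))$.
\end{itemize}
\end{lemma}
\begin{proof}
The average of the $\tau_i$ with weights $c_i/m$ is $\tau=\sum_iw_i/m$. So \eqref{exchange} implies that $|\tau_i-\tau|\leq\max_jw_j=\eta\tau$ for every $i$.

(a) Let $x_{ia}=|u_ie_a^*|^2$ for the basis of Lemma~\ref{basis}. Then $\sum_ax_{ia}=1$ and $\sum_ic_ix_{ia}=1$. Form a random partition by placing each $i$ independently in $I_a$ with probability $x_{ia}$. The mean $L_a=\E w(I_a)=\sum_ic_ix_{ia}\tau_i$ is at least $(1-\eta)\tau$, and by concavity
$$\sum_a\log L_a\geq\sum_ic_i\log\tau_i.$$
Let $\iota_1,\ldots,\iota_m$ be independent random indices, where $\iota_a=i$ with probability $\pi_{ai}=w_ix_{ia}/L_a$. For $J\subset\{1,\ldots,m\}$ let $Z(J)$ be the probability that the $\iota_a$ with $a\in J$ are distinct. Expanding the product, we see that
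$$\Phi\geq\E\prod_aw(I_a)=Z(\{1,\ldots,m\})\prod_aL_a.$$
We have both $\pi_{ai}\leq\frac{11}9c_ix_{ia}$ and $\pi_{ai}\leq\frac{10}9\eta x_{ia}$, so
$$\beta_a:=\sum_i\sum_{b\neq a}\pi_{ai}\pi_{bi}\leq\frac{3\eta}2\sum_ic_ix_{ia}(1-x_{ia})\leq\frac14.$$
Since $\sum_ax_{ia}(1-x_{ia})\leq2(1-\max_ax_{ia})$, Lemma~\ref{basis} gives $\sum_a\beta_a\leq90\eta B$.

As in the proof of the Lov\'asz local lemma, we show by induction on $|J|$ that $Z(J\cup\{a\})\geq(1-2\beta_a)Z(J)$ for $a\notin J$. The induction hypothesis gives $Z(J\setminus\{b\})\leq2Z(J)$ for $b\in J$, and so
$$Z(J)-Z(J\cup\{a\})\leq\sum_{b\in J}\sum_i\pi_{ai}\pi_{bi}Z(J\setminus\{b\})\leq2\beta_aZ(J).$$
It follows that $Z(\{1,\ldots,m\})\geq\prod_a(1-2\beta_a)\geq e^{-4\sum_a\beta_a}\geq e^{-360\eta B}$, which proves (a).

(b) Here $\tau_i=1/c_i\in[q-1,q+2]$. Fix $i$ and let $t_j=\tau_ic_jp_{ij}$, so that $\sum_jt_j=\tau_i$. By \eqref{exchange} we have $|\tau_ic_j-1|\leq c_j(1-p_{ij})$, and therefore
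$$0\leq1-t_j\leq(1+c_j)(1-p_{ij})\leq\frac q{q-1}(1-p_{ij}).$$
Let $y$ be the fractional part of $\tau_i$. An integer-valued random variable with mean $\tau_i$ has variance at least $y(1-y)$. For a sum of independent Bernoulli variables with means $t_j$ this says that
$$y(1-y)\leq\sum_jt_j(1-t_j)\leq\frac{q(q+2)}{q-1}\,b_i.$$
Let $\varphi$ be the piecewise linear function that agrees with the logarithm at the positive integers. The error bound for linear interpolation gives
$$\log\tau_i-\varphi(\tau_i)\leq\frac{y(1-y)}{2(q-1)^2}\leq\frac{q(q+2)}{2(q-1)^3}\,b_i\leq\frac{b_i}{2(q-5)}.$$
As $\varphi$ is concave, $\sum_ic_i\varphi(\tau_i)\leq m\varphi(n/m)=\log\Phi$, and (b) follows.
\end{proof}

It remains to arrange that \eqref{exchange} holds. For this we replace one vector by a copy of another, a move familiar from optimal design which was applied to sections of the cube by Ivanov and Tsiutsiurupa \cite{IT}.

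\begin{proof}[Proof of Theorem~\ref{main}]
In case (b) we rescale so that all $w_i=1$. Let $v_1,\ldots,v_n\in\F^m$ be the rows of a matrix whose columns form an orthonormal basis of $\ker A$, so that $\sum_iv_i^*v_i=I$. If $f_i\leq K_i$ is a Borel density of $X_i$, then $AX$ has the density
$$z\mapsto\int_{(\R^d)^m}\prod_if_i\big((A^*z)_i+v_ix\big)\,d\mu(x).$$
We pass to indicator functions as in \cite{JL}. If $v_i\neq0$, the integral has the form $\int f_ig\,d\mu$ with $g\geq0$ not depending on $f_i$. By the bathtub principle it is at most $K_i\sup\int_Eg\,d\mu$, the supremum being over sets of measure $1/K_i=w_i^{d/2}$. If $v_i=0$, the $i$-th factor is a constant not exceeding $K_i$. Treating the factors in turn and writing $h_i=v_i/\sqrt{w_i}$, we get
\begin{equation}\label{sets}
M(AX)\leq K_1\cdots K_n\,\sup\,\mu\{x:h_ix\in F_i\text{ for all }i\},
\end{equation}
where the $F_i$ range over Borel sets of measure $1$.

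Choose a map $\sigma$ from $\{1,\ldots,n\}$ to itself that maximizes the determinant $D$ of
$$N=\sum_iw_i\,h_{\sigma(i)}^*h_{\sigma(i)},$$
taking the identity map if it is a maximizer. The identity gives $N=I$, so $D\geq1$. The vectors $g_i=h_{\sigma(i)}N^{-1/2}$ satisfy $\sum_iw_ig_i^*g_i=I$. Discarding constraints and changing variables, we obtain
\begin{equation}\label{change}
\mu\{x:h_ix\in F_i\text{ for all }i\}\leq D^{-d/2}\mu\{x:g_ix\in F_{\sigma(i)}\text{ for all }i\}.
\end{equation}
Changing the value $\sigma(j)$ to $\sigma(i)$ multiplies $D$ by
$$(1-w_j|g_j|^2)(1+w_j|g_i|^2)+w_j^2|g_ig_j^*|^2,$$
so this number is at most $1$ for all $i,j$. In particular no $g_j$ is zero. Put $\tau_i=|g_i|^{-2}$, $u_i=\sqrt{\tau_i}\,g_i$ and $c_i=w_i/\tau_i$. Then \eqref{john} holds, and the inequality just found rearranges to \eqref{exchange}.

Apply Theorem~\ref{stability} to the sets $E_i=\sqrt{\tau_i}\,F_{\sigma(i)}$, which have measure $\tau_i^{d/2}$. With \eqref{sets} and \eqref{change} it gives
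\begin{equation}\label{final}
M(AX)\leq K_1\cdots K_n\,\Phi^{d/2}\,D^{-d/2}\exp\Big(\frac d2\Delta-\kappa B\Big).
\end{equation}
By Lemma~\ref{rounding}, $\frac d2\Delta\leq\kappa'B$, where $\kappa'=0.9\kappa$ in case (a) and $\kappa'=d/(4(q-5))$ with $q=\lfloor n/m\rfloor$ in case (b). In both cases $\kappa'<\kappa$, and \eqref{main-ineq} follows.

Suppose that equality holds in \eqref{main-ineq}. Then \eqref{final} forces $D=1$, $B=0$ and $\Delta=0$. So $\sigma$ is the identity, $v_i=\sqrt{c_i}\,u_i$, and the $u_i$ lie on $m$ mutually orthogonal lines. Let $I_a$ be the set of indices on the $a$-th line. By \eqref{john} the $c_i$ with $i\in I_a$ add up to $1$, and by \eqref{exchange} $\tau_i$ is constant on $I_a$. Hence $\tau_i=w(I_a)$ and $|v_i|^2=w_i/w(I_a)$ for $i\in I_a$. The kernel thus has the stated form, and $\Delta=0$ says that the partition attains $\Phi$.

Conversely, let the kernel have this form and let $X_i$ be uniform on the centered ball of volume $1/K_i$. The density of $AX$ is even and log-concave, so it is continuous at the origin. Its value there is $K_1\cdots K_n$ times the volume of a product of $m$ balls of volumes $w(I_a)^{d/2}$, and equality holds in \eqref{main-ineq}.
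\end{proof}

\end{document}
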